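# Unstable attractors can fill the state space of large inhibitory networks with a lower threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of pulse-coupled oscillators suggest that the fraction of initial states drawn to *unstable* attractors tends to one in large networks for some parameters, and to zero for others. We prove that both limits occur, at fixed delay τ and fixed total coupling ε, in all-to-all inhibitory networks with a lower threshold at the reset potential. We assume 0 < τ, ε < 1 and a convex potential function U with 1/U′ convex. U must have positive slope at reset, but be close to a function U₀ with zero slope there. Suppose ε < U₀(τ), off one resonance curve. Then all but an exponentially small fraction of the initial states converge to periodic orbits with at most two clusters. The larger cluster contains nearly all oscillators and is linearly unstable. For ε > U₀(τ) a giant cluster forms as well, but it is stable. For ε > 1 − U₀(1 − τ) the whole network synchronizes, and the basins of unstable attractors are exponentially small.

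**The stability of a synchronous state is often used to predict whether a network will synchronize. In the networks studied here, this prediction can fail for almost every initial state. An unsynchronized network produces a steady stream of inhibition. The stream holds every oscillator that has just fired at the lowest possible potential, and releases nearly all of them together when it dries up. A synchronized network delivers the same inhibition in one volley, which arrives when the oscillators have already moved on. Synchrony is thus created and tested in different parts of the oscillator cycle. It can be reached with near certainty and still fall apart under almost any perturbation, however small.**

## I. Introduction

An attractor in the sense of Milnor [1] must attract a set of positive volume, but it need not be stable. Timme, Wolf and Geisel [2,3] discovered unstable periodic attractors in networks of Mirollo–Strogatz oscillators [4] with delayed excitation [5]. They also estimated the fraction $p_u(N)$ of initial states that reach such attractors in networks of $N\le128$ oscillators. Depending on the parameters, $p_u(N)$ appeared to approach one or zero. They suggested that unstable attractors may be the rule in some pulse-coupled systems, and left the reason as an open problem.

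Later rigorous work concerns existence and local structure. Ashwin and Timme [6] defined unstable attractors precisely and proved that they occur robustly in a small network. Broer, Efstathiou and Subramanian [7] proved existence in an open parameter region for every $N\ge3$. Kirst and Timme [8] exhibited unstable attractors enclosed by each other's basins. These results give basins of positive volume, but that volume could vanish as $N$ grows. We know of no network for which $p_u(N)\to1$ has been proved with the delay, the total coupling and the oscillator held fixed.

Here we prove this for a model proposed in the discussion of [3]: inhibitory coupling, a lower threshold, and a convex potential function. Unstable attractors in such networks are reported there without analysis, citing Denker. We place the lower threshold at the reset potential, as in [9]. The corresponding question for the excitatory model is not settled here.

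Release from common inhibition is a familiar source of synchrony [10]. Nishimura and Friedman [11] used pulses that reset a range of phases to zero to prove convergence to *stable* synchrony. We use such resetting to reach a state on which it no longer acts on the large cluster. Mean-field equations related to ours, without delay or lower threshold, are analyzed in [12].

Section II defines the model and Sec. III states the results. Section IV shows that a giant cluster forms, and Sec. V determines its stability. Section VI follows the remaining oscillators and identifies the attractors. Section VII derives the limits of $p_u(N)$, and Sec. VIII lists what remains open.

## II. Pulse-coupled oscillators with a lower threshold

Each of $N$ oscillators has a phase $\phi_i\in[0,1)$ with $d\phi_i/dt=1$. On reaching 1 it fires: it is reset to 0 and sends a pulse that reaches all *other* oscillators after a delay $\tau\in(0,1)$. Each pulse has strength $\hat\varepsilon=\varepsilon/(N-1)$, where $\varepsilon\in(0,1)$. Input of strength $q$ lowers the potential $U(\phi)$ by $q$, but not below zero:

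$$H_q(\phi)=U^{-1}\big(\max\{U(\phi)-q,\,0\}\big).\tag{1}$$

If the result is 0, we say that the oscillator is *floored*. The maps $H_q$ preserve order and satisfy $H_q\circ H_{q'}=H_{q+q'}$, so simultaneous pulses may be applied in any order. If a firing and a reception coincide, the reset comes first.

Pulses only retard. Successive firings of an oscillator are therefore at least one time unit apart, and it has at most one pulse in transit. A *cluster* is a set of oscillators with equal phases and identically timed pulses in transit, or none. Without perturbations a cluster never splits. Its simultaneous pulses form a *volley*.

Let $\mathcal U$ be the class of functions $U\in C^2[0,1]$ with $U(0)=0$ and $U(1)=1$ such that, on $(0,1]$,

$$U'>0,\qquad U''>0,\qquad Z:=1/U'\ \text{is convex}.$$

Examples are $\phi^p$ with $p\ge2$, the exponentials $(e^{b\phi}-1)/(e^b-1)$ with $b>0$, and $s\phi+(1-s)\phi^2$ with $0\le s<1$. We write

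$$s=U'(0),\qquad M=-Z'=U''/U'^2 .$$

The function $M$ is positive and nonincreasing, and $Z(1)<1$. For $s>0$ we have

$$0\le\phi-H_q(\phi)\le q/s.\tag{2}$$

The derivative of $\ln U'$ with respect to the potential is $M$. Since $H_q'(\phi)=U'(\phi)/U'(H_q(\phi))$, it follows that

$$1\le H_q'(\phi)\le e^{qM(z)}\qquad\text{if }H_q(\phi)\ge z>0.\tag{3}$$

Initial phases are uniform on $[0,1)^N$, as in [3], and no pulses are in transit at the start. A periodic orbit is an *attractor* if the initial states converging to it have positive volume. Following [6], it is *unstable* if it has a neighborhood that is left after almost every sufficiently small perturbation. As in the simulations of [3], perturbations act on the phases. Distances from an orbit are measured by relative firing times. An orbit is *period-one* if each oscillator fires once per period. We let $p_u(N)$ be the volume of the initial states that converge to unstable periodic attractors.

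The *discrepancy* of a phase vector is the supremum of $\big|\#\{i:\phi_i\in I\}/N-|I|\big|$ over arcs $I$ of the circle. We say that a statement holds for *typical initial states* if there are $\eta>0$ and $N_0$ such that it holds whenever $N\ge N_0$ and the discrepancy is at most $\eta$. Both constants may depend on $(U,\tau,\varepsilon)$.

## III. Synchronization without stability

The first result holds in the whole model class, whether synchrony is stable or not.

**Theorem 1.** *Let $U\in\mathcal U$ with $s>0$, and let $0<\tau,\varepsilon<1$. From typical initial states, a cluster of at least*

$$\Big(1-\frac{6s}{\varepsilon(1-\varepsilon)}\Big)N$$

*oscillators forms within the time $2+(1-\varepsilon)^{-1}\ln(1/s)$.*

When $U$ is nearly flat at reset, we can follow the dynamics for all time.

**Theorem 2.** *Let $U_0\in\mathcal U$ satisfy $U_0'(0)=0$, and let $0<\tau_0,\varepsilon_0<1$. In each case below there are $\beta>0$ and a neighborhood of $(U_0,\tau_0,\varepsilon_0)$ in $C^2[0,1]\times\mathbb R^2$ with the following property. For every $(U,\tau,\varepsilon)$ in this neighborhood with $U\in\mathcal U$ and $s>0$, typical initial states behave as stated.*

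*(a) Let $\varepsilon_0<U_0(\tau_0)$ and $\varepsilon_0\ne U_0(\tau_0)-U_0(\tfrac12)$. Then the trajectory converges to a period-one orbit with at most two clusters. The larger has at least $(1-s)N$ members. The orbit is unstable: after any sufficiently small perturbation that makes the phases of these members unequal, the spread of their firing times grows until it exceeds $\beta$. The growth factor per period lies between $\Lambda^{1/2}$ and $\Lambda^2$, where*

$$\Lambda=\frac{U_0'(\tau_0)}{U_0'(h)}>1,\qquad h=U_0^{-1}\big(U_0(\tau_0)-\varepsilon_0\big).$$

*(b) Let $\varepsilon_0>U_0(\tau_0)$. Then a cluster of at least $(1-s)N$ oscillators forms. It is stable: after any perturbation of the phases by at most $\beta$, its members form one cluster again, having fired at most twice.*

*(c) Let $\varepsilon_0>1-U_0(1-\tau_0)$. Then the whole network synchronizes in finite time, and the synchronous orbit is stable.*

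By convexity, the condition in (c) implies that in (b).

## IV. Formation of a giant cluster

Fix $U\in\mathcal U$ with $s>0$, and put $\kappa=1-\varepsilon$. No pulse arrives during the first time span $\tau$, and we move the origin of time to its end. The phases $x_i$ at the new time 0 are a rotation of the initial ones, so they have the same discrepancy. Oscillator $i$ has a pulse in transit exactly if $x_i<\tau$. That pulse arrives at time $\tau-x_i$.

### A. The stream of pulses

We first study an auxiliary network, in which an oscillator is *retired* when it first fires or is floored after time 0. If it retires by firing, it sends that pulse. It sends nothing afterwards. Let $S_N(t)$ be $\hat\varepsilon$ times the number of pulses arriving in $[0,t]$.

Consider any sequence of initial states with $N\to\infty$ and discrepancy tending to zero. In this section $o(1)$ refers to that limit.

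Take two unretired oscillators. By (3), a pulse received by both does not reduce their phase difference. Each has missed at most one pulse, its own. Hence (2) gives

$$|\phi_i-\phi_j|\ge|x_i-x_j|-2\hat\varepsilon/s .$$

If both fire within a time interval of length $\ell$, their phases differ by at most $\ell$ just before the first fires. So the oscillators that fire in such an interval have their $x_i$ in an interval of length $\ell+o(1)$. Therefore $S_N(t+\ell)-S_N(t)\le\varepsilon\ell+o(1)$.

After passing to a subsequence, $S_N$ converges locally uniformly to a Lipschitz function $S$, which we call a *limit stream*. It satisfies

$$0\le S'\le\varepsilon,\qquad S\le2,\qquad S(t)=\varepsilon t\ \text{ on }[0,\tau].$$

Statements about time derivatives below hold almost everywhere.

Extend $Z$ to a positive $C^1$ function on $\mathbb R$ that is less than 1 on $[1,\infty)$ and constant near $\pm\infty$. Extend $U$ by $U'=1/Z$. Let $\Phi_t$ be the flow from time 0 of

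$$\dot\phi=1-S'(t)Z(\phi).\tag{4}$$

The potential $u=U(\phi)$ of a solution obeys

$$u(t)=u(0)+\int_0^tU'\big(U^{-1}(u)\big)\,dt'-S(t).$$

An unretired oscillator obeys the same equation with $S_N$ in place of $S$, up to an error $\hat\varepsilon$. The integrand is Lipschitz in $u$. By Gronwall's inequality, $\phi_i(t)=\Phi_t(x_i)+o(1)$ until retirement, uniformly in $i$ and on bounded time intervals.

Define

$$X(t)=\Phi_t^{-1}(1),\qquad Y(t)=\max_{0\le t'\le t}\Phi_{t'}^{-1}(0),\qquad w=X-Y.$$

At phases $\phi\ge1$ the velocity (4) is at least $\kappa$, so $X$ decreases. Thus $w$ is continuous and decreasing, with $w(0)=1$. As long as $w(t)>0$, the solutions of (4) fall into three classes:

- Those starting above $X(t)$ have crossed 1 without touching 0.
- Those starting below $Y(t)$ have become negative without reaching 1.
- Those starting in between have stayed in $(0,1)$.

Up to $o(N)$ oscillators, the three classes correspond to those that have fired, have been floored, and are still unretired. Writing $r=-X'$ for the firing rate, we obtain

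$$S'(t+\tau)=\varepsilon r(t),\qquad S(\infty)-S(t+\tau)\le\varepsilon w(t).\tag{5}$$

We set $r=w=1$ on $[-\tau,0)$, so that the first relation holds there too.

The flow stretches phases by the factor

$$J_t(x)=\partial_x\Phi_t(x)=\exp\int_0^tS'(t')\,M\big(\Phi_{t'}(x)\big)\,dt'.\tag{6}$$

Differentiating $\Phi_t(X(t))=1$ gives

$$r(t)=\frac{1-S'(t)Z(1)}{J_t(X(t))}\ge\frac{\kappa}{J_t(X(t))}.\tag{7}$$

Now let $t'\le t$. Solutions starting in $[Y(t),X(t)]$ stay in $[0,1]$ up to time $t$, and $M$ is nonincreasing there. By (6), $\Phi_{t'}$ is concave on $[Y(t),X(t)]$. It is also nonnegative there, so

$$w(t)\,J_{t'}(X(t))\le\Phi_{t'}(X(t)).\tag{8}$$

For $t'=t$, (7) and (8) yield

$$r(t)\ge\kappa\,w(t).\tag{9}$$

So the stream cannot become weak while many oscillators remain unretired. Moreover, (9) implies $w(t)\le e^{-\kappa t}$. Hence $w$ reaches each level $\mu\in(0,1)$ at a time $t_\mu\le\kappa^{-1}\ln(1/\mu)$.

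### B. Holding at the lower threshold

**Lemma 1.** *Let $0<\mu<1$ and $\mu'>\mu$. Suppose that every limit stream satisfies $\varepsilon r\ge5s$ on $[-\tau,t_\mu]$. Then, from typical initial states, the original network forms a cluster of at least $(1-\mu')N$ oscillators with no pulses in transit. This happens by the time $\tau+\kappa^{-1}\ln(1/\mu)$.*

*Proof.* Otherwise there is a sequence of counterexamples with $N\to\infty$ and discrepancy tending to zero. We may assume that it has a limit stream. Put $t_*=t_\mu+\tau$ and choose

$$0<\theta<\min\{\tau,\tfrac12,\mu'-\mu\}\quad\text{with}\quad U'(2\theta)\le2s .$$

By (5), $S'\ge5s$ on $[0,t_*]$. For large $N$, every interval $(t,t+\theta]\subset[0,t_*]$ therefore carries auxiliary pulses of total strength greater than $4s\theta$. This stays true if the pulses of any one oscillator are omitted.

An oscillator exposed to these pulses, with phase at most $\theta$ at time $t$, is floored during $(t,t+\theta]$. Otherwise its final potential would be less than

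$$U(\theta)+\theta U'(2\theta)-4s\theta\le0.$$

Apply this repeatedly, starting from each flooring. Once such an oscillator is at phase 0, its phase stays at most $\theta$ until $t_*$.

The original and auxiliary networks have the same pulses until some retired oscillator fires in the original network. An oscillator is at phase 0 when it retires, so this cannot happen by time $t_*$. The two networks thus have the same pulses up to $t_*$.

Let $G$ consist of the oscillators retired by time $t_\mu$, except for the senders of pulses arriving in $(t_*-\theta,t_*]$. Then $|G|\ge(1-\mu-\theta-o(1))N$. At time $t_*-\theta$ all members of $G$ have phase at most $\theta$ and no pulses in transit. From then until $t_*$ they receive identical input, which preserves their order. When the highest of them is floored, all are at 0. So $G$ is a cluster of the required size, a contradiction. ∎

*Proof of Theorem 1.* We may assume that $\mu'=6s/(\varepsilon\kappa)<1$. By (9), Lemma 1 applies with $\mu=5s/(\varepsilon\kappa)\ge s$. Undoing the shift of time gives the stated bound. ∎

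### C. The stream ends abruptly

Theorem 1 leaves a remainder of order $sN$. By (2), so many pulses could still retard the cluster by a phase of order one. To control all later times we need a remainder much smaller than $sN$.

**Lemma 2.** *Let $U_0\in\mathcal U$ with $U_0'(0)=0$, and let $\varepsilon_0,\delta\in(0,1)$. Suppose that $(U,\varepsilon)$ is sufficiently close to $(U_0,\varepsilon_0)$, with $U\in\mathcal U$ and $s>0$. Then, for every $\tau\in(0,1)$, typical initial states lead to a cluster of at least $(1-\delta s)N$ oscillators with no pulses in transit.*

*Proof.* Choose $\zeta\in(0,1)$, then $\rho\in(0,1)$, then $z\in(0,\zeta)$, such that the inequalities

$$10e\,\zeta<\varepsilon\kappa\delta,\qquad \rho M(\zeta)<1,\qquad U'(z)<\varepsilon\kappa\rho,\qquad 5s<\varepsilon\kappa\,e^{-2M(z)}\tag{10}$$

hold at $(U_0,\varepsilon_0)$. The last two are possible because $U_0'(0)=0$. All four persist in a neighborhood.

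We verify the hypothesis of Lemma 1 for $\mu=\delta s/2$. For $t<0$ it follows from the last inequality in (10). Fix $t\in[0,t_\mu]$, put $x=X(t)$, and consider the solution of (4) that starts at $x$ and reaches 1 at time $t$.

*Case 1: it stays above $z$.* Then $J_t(x)\le e^{2M(z)}$ by (6). So (7) and (10) give $\varepsilon r(t)\ge5s$.

*Case 2: it is at or below $z$ at some time.* Let $t'<t$ be the last time at which it equals $\zeta$. Suppose that $w(t'-\tau)\ge\rho$. Then (5) and (9) give $S'\ge\varepsilon\kappa\rho>U'(z)$ throughout $[0,t']$. The velocity (4) is then negative near the level $z$, so the solution cannot climb from $z$ to $\zeta$ by time $t'$. This is a contradiction.

Hence $w(t'-\tau)<\rho$. In particular $t'>\tau$, and (5) gives $S(t)-S(t')\le\rho$. After $t'$ the solution stays above $\zeta$. By (6) and (8),

$$J_t(x)\le e^{\rho M(\zeta)}J_{t'}(x)\le\frac{e\,\zeta}{w(t)}\le\frac{2e\,\zeta}{\delta s}.$$

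Again (7) and (10) give $\varepsilon r(t)\ge5s$. Lemma 1 with $\mu'=\delta s$ completes the proof. ∎

## V. Stability analysis

Let $G$ be the cluster of Lemma 2, and call the other oscillators *strays*. Take $N$ so large that $\hat\varepsilon N\le1$. There are at most $\delta sN$ strays, so their pulses have total strength at most $\delta s$ per unit time. By (2), they retard any oscillator by at most $\delta$ per unit time, whatever their timing.

From now on, $o(1)$ denotes a quantity that tends to zero as

$$\delta\to0,\qquad N\to\infty,\qquad (U,\tau,\varepsilon)\to(U_0,\tau_0,\varepsilon_0),$$

uniformly in time and over trajectories. We first make $\delta$ and the parameter neighborhood small enough for the estimates below. Lemma 2 then shrinks the neighborhood further and supplies $\eta$ and $N_0$.

Let $H$ be the map (1) for $U=U_0$ and $q=\varepsilon_0$. The right side of (1) is jointly continuous in $U$, $q$ and $\phi$. A volley of $G$ therefore acts as $H+o(1)$. Put

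$$c=U_0^{-1}(\varepsilon_0),\qquad d(\phi)=\phi-H(\phi).$$

The retardation $d$ equals $\phi$ on $[0,c]$. On $[c,1]$ it is positive and strictly decreasing.

### A. The cluster is not floored by its own volley

Under the assumptions of Theorem 2(a) we have $c<\tau_0$, $h=H(\tau_0)>0$ and $h\ne\frac12$. Set

$$D=\tau_0-h=d(\tau_0)<c,\qquad T=1+D,$$

$$\gamma=\tfrac15\min\{h,\ D,\ c-D,\ |1-2h|,\ 1-\tau_0\}.$$

Divide the oscillators into *leaders* and at most $\delta sN$ *followers*. We call a trajectory *aligned at time $g$* if

- every leader fires within $\beta$ of $g$, and
- every follower fires within $2\gamma$ of $g+h-T$, and again within $\gamma$ of $g+h$.

**Lemma 3.** *Let $\beta$, $\delta$, $1/N$ and the distance from $(U_0,\tau_0,\varepsilon_0)$ be sufficiently small, and let the trajectory be aligned at $g$. At their next firing, the time difference between any two leaders is multiplied by a factor in $[\Lambda^{1/2},\Lambda^2]$. If these next firings all lie within $\beta$ of one of them, at time $g'$, then the trajectory is aligned at $g'$.*

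*Proof.* In this proof $o(1)$ also includes $\beta\to0$. Firings of one oscillator are at least one time unit apart. So the only pulses that can arrive in $[g-\beta,\,g+T+\gamma]$ are

- one from each leader, in the window $W=[g+\tau-\beta,\,g+\tau+\beta]$, and
- follower pulses within $2\gamma+o(1)$ of $g+2h-1$ or of $g+T+2h-1$.

The follower pulses stay at least $3\gamma-o(1)$ away from both $g$ and $g+T$. This is where $h\ne\frac12$ is used.

Each leader enters $W$ with phase $\tau_0+o(1)$, leaves it with phase $h+o(1)$, and fires next at $g+T+o(1)$. It is never floored. No pulse arrives between the firings of two leaders near $g$, or near $g+T$.

Let two leaders fire a time $\Delta>0$ apart. Their phase difference is then $\Delta$. By (3), follower pulses outside $W$ change it by a factor $1+o(1)$.

Inside $W$ we follow their potential difference $P>0$, which starts at $(U_0'(\tau_0)+o(1))\Delta$. Pulses received by both leave $P$ unchanged. The pulse of the earlier leader raises $P$ by $\hat\varepsilon$. The pulse of the later one lowers it by $\hat\varepsilon$, a time $\Delta$ afterwards. Between pulses $0\le\dot P\le CP$, where $C$ bounds $U''/U'$ on $[h/2,1]$.

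The net change of $P$ across $W$ is therefore $O(\beta\Delta)+O(\hat\varepsilon\Delta)$. The two leaders leave $W$ with phase difference

$$\frac{U_0'(\tau_0)+o(1)}{U_0'(h)+o(1)}\,\Delta=(\Lambda+o(1))\Delta ,$$

and their next firings are $(\Lambda+o(1))\Delta$ apart.

A follower fires before $W$, and its phase in $W$ is at most $D+\gamma+o(1)<c-3\gamma$. It receives inhibition $\varepsilon_0+o(1)$ in $W$, so it is floored there. Its next firing is at $g+\tau+1+o(1)=g+T+h+o(1)$. Since $g'=g+T+o(1)$, the conditions on the followers hold at $g'$. ∎

For case (a) we now fix $\beta$ as in Lemma 3, and take the remaining errors small compared with it.

### B. The cluster is floored by its own volley

*Proof of Theorem 2(b).* Here too $o(1)$ includes $\beta\to0$. Put $\alpha=(\varepsilon_0-U_0(\tau_0))/3>0$, and perturb the phases by at most $\beta$. If the volley of $G$ is in transit, it meets all members at phases at most $\tau+\beta$. It floors them together, and we are done.

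Otherwise the members fire within a time $o(1)$ of each other. Their pulses arrive in a window of length $o(1)$, at the start of which their phases are at most $\tau$. Order these pulses by arrival, and split off a final group of total strength $\alpha+o(1)$. Let $G'$ be the set of senders of the earlier pulses.

The earlier pulses have total strength greater than $U(\tau)+\alpha$. They floor every member of $G$ at least once and leave it with potential $o(1)$. The final group then floors every member again. During the final group the members of $G'$ receive identical input. They are all at 0 when the highest of them is floored, so $G'$ is a cluster.

From that moment until they fire, the other members of $G$ receive only pulses that $G'$ also receives. They therefore fire no later than $G'$, and at most $o(1)$ earlier. Their pulses arrive no later than the next volley of $G'$. That volley floors all of $G$, which is then a cluster again. ∎

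## VI. Unstable attractors

*Proof of Theorem 2(a).* Let $g_n$ be the firing times of $G$, and let $v_n=g_n+\tau$ be the arrival times of its volleys. Each volley moves $G$ from phase $\tau_0+o(1)$ to $h+o(1)$. Hence $v_{n+1}-v_n=T+o(1)$.

*Step 1: sorting the strays.* Let $\psi_n$ be the phase at which a given stray receives the $n$th volley. Then

$$\psi_{n+1}=\psi_n-d(\psi_n)+D+o(1)\pmod 1.\tag{11}$$

Put $c_1=(D+c)/2$. Outside the interval $(\tau_0-\beta/2,\tau_0+\beta/2)$ there are three possibilities.

- If $\psi_n\le c_1$, the stray is floored and $\psi_{n+1}=D+o(1)\le c_1$. It is then floored by every later volley.
- If $c_1\le\psi_n\le\tau_0-\beta/2$, then $d(\psi_n)-D$ has a positive lower bound. The phase decreases by a definite amount at each step and stays above $D-o(1)$. It therefore enters $[0,c_1]$.
- If $\psi_n\ge\tau_0+\beta/2$, the phase increases by a definite amount at each step until it wraps around. It then lands in $[0,D-d(1)+o(1)]\subset[0,c_1]$.

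So each stray is either eventually floored by every volley, or has $|\psi_n-\tau_0|<\beta/2$ for all $n$. Call the first kind followers. Call the second kind, together with the members of $G$, leaders.

*Step 2: the leaders are one cluster.* For large $n$, each follower fires at $v_{n-1}+1+o(1)=g_n+h+o(1)$. A stray leader fires at $v_n-\psi_n+o(1)$, which is within $\beta$ of $g_n$. The trajectory is thus aligned at $g_n$ for all large $n$.

By Lemma 3, a nonzero time difference between two leaders would grow without bound. All leaders therefore fire simultaneously.

*Step 3: convergence.* Let there be $k$ followers. If $k=0$, the network is already on the synchronous orbit. Otherwise all followers are at phase 0 just after a volley. The state is then described by the leaders' phase $p$ and the remaining travel times $y_1,\dots,y_k$ of the followers' pulses. For large $n$ it lies in the box

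$$B=\{\,|p-h|\le\gamma/2,\ \ |y_i-h|\le\gamma\ \text{ for all }i\,\}.$$

For every state in $B$, the follower pulses arrive before the leaders fire if $h<\frac12$, and afterwards if $h>\frac12$. They are received at phases of at least $2\gamma$. Each follower then fires once and is floored by the next volley.

Let $L_i$ be the total retardation of follower $i$ by the other followers. Let $\ell_1$ and $\ell_2$ be the retardations of the leaders by the followers, before and after the leaders fire. The return map is

$$p'=H_{(N-k-1)\hat\varepsilon}(\tau-\ell_2),\qquad y_i'=p+L_i-\ell_1 .\tag{12}$$

All three retardations are $o(1)$, so (12) maps $B$ into itself.

Each retardation is built up pulse by pulse:

$$L^{(j)}=L^{(j-1)}+\chi\big(a_j-L^{(j-1)}\big),\qquad \chi(\phi)=\phi-H_{\hat\varepsilon}(\phi).$$

Here $a_j$ is the phase that the receiver would have at the $j$th arrival without these pulses. It is a Lipschitz function of $(p,y)$, with constant at most 2 in the maximum norm. By (3), $|\chi'|\le e^{\hat\varepsilon M(\gamma)}-1$. Induction on $j$ shows that $L_i$, $\ell_1$ and $\ell_2$ have Lipschitz constants at most

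$$2\big(e^{k\hat\varepsilon M(\gamma)}-1\big)=o(1).$$

Consequently (12) contracts the norm $\max\{2|p|,|y_1|,\dots,|y_k|\}$ by a factor $\frac12+o(1)$. It has a unique fixed point in $B$, to which the trajectory converges. The map commutes with permutations of the followers, so all $y_i$ are equal at the fixed point. The limit is thus a period-one orbit with two clusters. It is determined by the set of followers.

*Step 4: instability.* On this orbit no firing coincides with the arrival of a pulse. Over bounded times, firing times therefore depend continuously on a perturbation of the phases. After a sufficiently small perturbation, the trajectory is aligned at the next firing of the leaders.

Two leaders with unequal perturbed phases receive identical input until that firing, and they are not floored. So they fire at different times. By Lemma 3, the spread of the leaders' firing times is multiplied by a factor in $[\Lambda^{1/2},\Lambda^2]$ in each period, until it exceeds $\beta$. ∎

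In particular, a spread $\sigma$ needs a number of periods of order $\ln(1/\sigma)$ to reach $\beta$, with constants independent of $N$. A logarithmic law of this kind was found numerically for excitatory networks in [3].

*Proof of Theorem 2(c).* Now $G$ is floored by its own volley, so $v_{n+1}-v_n=1+\tau_0+o(1)$. The assumption of (c) is equivalent to $d(1)>\tau_0$. In place of (11) we obtain

$$\psi_{n+1}=\psi_n-d(\psi_n)+\tau_0+o(1),$$

with no wrapping around. Put $c_2=(\tau_0+c)/2$. On $[c_2,1]$, the function $d-\tau_0$ has a positive lower bound. Every stray therefore enters $[0,c_2]$, and from then on it is floored by every volley.

Suppose that a stray and $G$ are both at 0 at time $v_n$. Until it fires, the stray receives only pulses that $G$ also receives. It thus fires no later than $G$, and no earlier than $v_n+1$. By time $v_{n+1}<v_n+2$ its pulse has arrived and it has not fired again. It is floored together with $G$ and joins the cluster.

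Hence the network synchronizes completely. Section V B, applied without strays, shows that small perturbations of this orbit remain small and then disappear. ∎

## VII. Prevalence and persistence

Let $F_N$ be the empirical distribution function of $N$ independent uniform points in $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\sup_x|F_N(x)-x|>\lambda$ has probability at most $2e^{-2N\lambda^2}$. The discrepancy is at most twice this supremum. The initial states excluded from Theorem 2 therefore have volume at most $2e^{-N\eta^2/2}$.

For each $N$ there are only finitely many limit orbits in case (a). Discarding those whose basins have volume zero loses no volume, and the others are attractors. This proves the following.

**Corollary.** *For the parameters covered by Theorem 2 and all $N\ge N_0$,*

$$p_u(N)\ge1-2e^{-N\eta^2/2}\ \text{ in case (a)},\qquad p_u(N)\le2e^{-N\eta^2/2}\ \text{ in case (c)}.$$

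As an example, take $U(\phi)=s\phi+(1-s)\phi^2$ and $U_0(\phi)=\phi^2$. Each row of the following table holds on any compact subset of its region in $(0,1)^2$, for all sufficiently small $s>0$. The parameters $s$, $\tau$ and $\varepsilon$ stay fixed as $N\to\infty$.

| Region | Typical outcome | Limit of $p_u(N)$ |
|---|---|---|
| $\varepsilon<\tau^2$, $\varepsilon\ne\tau^2-\frac14$ | periodic orbit with an unstable giant cluster | 1 |
| $\tau^2<\varepsilon\le2\tau-\tau^2$ | stable giant cluster | not determined |
| $\varepsilon>2\tau-\tau^2$ | stable complete synchrony | 0 |

The first region covers one third of the parameter square. In it $\Lambda=\tau/\sqrt{\tau^2-\varepsilon}$, which is unbounded. Orbits with arbitrarily strong instability can therefore attract almost all initial states.

The potential function needs no exact tuning either. For this family with $s>0$, the functions $U'$, $U''$ and $Z''$ are strictly positive on $[0,1]$. The conclusions thus hold on an open set of normalized potential functions in $C^3[0,1]$, together with an open set of delays and couplings.

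## VIII. Conclusions and discussion

In these networks, attraction and stability are governed by different properties of the oscillator. A giant cluster forms when the slope $U'(0)$ is small compared with $\varepsilon(1-\varepsilon)$. Whether it survives perturbations depends on the value $U(\tau)$. Because the two conditions are independent, unstable attractors can take up all but an exponentially small part of the initial states at fixed parameters. This confirms, for this model, the suggestion of [3] that they can be the rule.

The results have four limitations.

1. Theorem 2 requires $U$ to be nearly flat at reset, and it excludes the resonance $h=\frac12$. We have not made the required closeness explicit.
2. In the middle row of the table, the giant cluster is stable. We have not excluded that a few strays remain forever near a repelling fixed point of their return map, so we do not claim $p_u(N)\to0$ there.
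3. We prove that perturbed trajectories leave the attractor. We do not determine where they go next, or whether switching continues forever.
4. The proof uses the lower threshold, at which the effects of successive small pulses accumulate. The excitatory model of [2,3] has no such barrier, and its large-$N$ limit at fixed parameters remains open.
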